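\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Br}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Full-Step Sequential Convex Programming with DC Constraints\\ Avoids Strict Saddles without Strict Complementarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tran Dinh and Diehl proved that sequential convex programming (SCP) for problems with DC (difference of convex) constraints converges to KKT points. For $C^2$ data we show that the same iteration, with no damping, line search or noise, has a second order guarantee once the DC decomposition is chosen suitably. For almost every member of an explicit finite-dimensional family of decompositions and almost every strictly feasible starting point, any limit with linearly independent active gradients satisfies the weak second order necessary condition. Strict complementarity is not assumed. Examples show that exceptional decompositions exist, that the Mangasarian--Fromovitz condition is not sufficient, and that the conclusion does not extend to the critical cone.
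\end{abstract}

\section{Introduction}

Let $\Gamma^2(\R^n)$ be the class of twice continuously differentiable convex functions on $\R^n$. We study the problem
\begin{equation}\label{P}
\left\{\begin{array}{cl}
\displaystyle\min_{x\in\R^n} & f(x)\\
\text{s.t.} & g(x):=u(x)-v(x)\le 0,\\
& x\in\Omega,
\end{array}\right.\tag{P}
\end{equation}
where $f$, $u_i$, $v_i$ ($i=1,\dots,m$, $m\ge1$) belong to $\Gamma^2(\R^n)$ and $\Omega$ is an affine subspace. After choosing coordinates on $\Omega$ we may take $\Omega=\R^n$, and we do so. Bounds and other convex inequalities are counted among the $g_i$. We write $D:=\{x: g(x)\le0\}$ and $D^\circ:=\{x: g(x)<0\}$, and assume $D^\circ\ne\emptyset$ until Section~\ref{sec:relax}.

The SCP algorithm of Tran Dinh and Diehl \cite{TD} linearizes $v$ at the current point, solves the resulting convex problem and takes the full step. Their main result \cite[Theorem 2]{TD} assumes that the primal-dual iterates are bounded. It states that their accumulation points are KKT points under a strong convexity condition, and that the whole sequence converges if there are finitely many KKT points. The algorithm is meant to find local minimizers, but this theorem does not distinguish them from saddle points. In fact a saddle can attract an open set of starting points, even for quadratic data (Section~\ref{sec:discs}).

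We show that this defect can be removed through the DC decomposition alone. We add the same convex function to $u_i$ and $v_i$, so that neither the problem nor the algorithm is altered. The added function has two parts. A generic quadratic form prevents the iteration from compressing sets of positive measure into null sets. A term that behaves like $|g_j|^{3/2}$ keeps saddles unstable when some active constraints have zero multipliers. The result is Theorem~\ref{th:main}. Its price, compared with \cite{TD}, is that the data are $C^2$ and that $\Omega$ is affine.

\subsection{DC programming and sequential convex programming}

The iteration is also known as the constrained convex-concave procedure \cite{SL,LB}; see \cite{LP} for its place in DC programming. Pang, Razaviyayn and Alvarado \cite{PRA} modified it to obtain B-stationary points of nonsmooth problems. Bolte and Pauwels \cite{BP} proved convergence of the whole sequence for inner approximation methods with semialgebraic data under the Mangasarian--Fromovitz constraint qualification (MFCQ). This line of work continues in \cite{YPL,LPB,XLP}. All these results concern first order conditions. The local contraction rate of SCP at a nondegenerate solution is computed in \cite{MBD}. Our arguments for convergence of the whole sequence and for the linear rate are adaptations of known ones. The contribution of this paper is the second order statement about the limit.

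\subsection{Avoidance of saddle points}

Lee et al.\ \cite{Lee} proved that many first order methods avoid strict saddles from almost every starting point; see also \cite{KW} for smooth DC objectives. Such proofs have a local part, the centre-stable manifold theorem \cite{HPS}, and a global part, which shows that preimages of null sets are null. Mu\c{s}at and Boumal \cite{MB} obtain the global part for gradient descent from Fubini's theorem and a generic step size. We follow this plan, but inequality constraints obstruct both parts of it.

First, the solution map of a constrained subproblem can send an open set into a lower-dimensional one. Davis and Drusvyatskiy \cite{DD} overcome this for proximal methods by damping the step. We keep the full step.

Second, the iteration map need not be differentiable at a point where strict complementarity fails. The active manifold hypothesis of \cite{DD} excludes such points, and projected gradient descent can converge from an open set to a point violating the second order condition on the critical cone \cite{NLR}. Results without strict complementarity are known for other methods and special structures, namely multiplicative weights on products of simplices \cite{PPW} and a randomized method for sparse optimization \cite{Sparse}. Our local analysis uses the square roots of the slacks as coordinates. This resembles the squared-slack reformulation, whose link with weak second order conditions is studied in \cite{DW}. Here the square roots serve only as coordinates in the proof, and the subproblems stay convex.

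\subsection{Notation and definitions}

A function $h$ is $\sigma$-convex if $h-\frac\sigma2\norm{\cdot}^2$ is convex. For differentiable $h$ we put
\[
\Br_h(x,y):=h(x)-h(y)-\nabla h(y)^T(x-y).
\]
The set of $m$-tuples $Q=(Q_1,\dots,Q_m)$ of symmetric positive definite $n\times n$ matrices is denoted by $\cQ$. The words ``null'' and ``almost every'' refer to Lebesgue measure. We use Sard's theorem only for $C^1$ maps between manifolds of equal dimension, where it says that the critical values form a null set.

\subsection{Optimality conditions}

For $x^*\in D$ let $I(x^*):=\{i: g_i(x^*)=0\}$. The point $x^*$ is \emph{stationary} if
\[
\lambda_0^*\nabla f(x^*)+\sum_{i=1}^m\lambda_i^*\nabla g_i(x^*)=0,\qquad 0\ne(\lambda_0^*,\lambda^*)\ge0,\qquad \lambda_i^*=0\quad(i\notin I(x^*))
\]
has a solution, and it is a \emph{KKT point} if one can take $\lambda_0^*=1$. The linear independence constraint qualification (LICQ) requires the vectors $\nabla g_i(x^*)$, $i\in I(x^*)$, to be independent. For a KKT point with LICQ the multiplier $\lambda^*$ is unique, and we set
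\[
H:=\nabla^2f(x^*)+\sum_{i=1}^m\lambda_i^*\nabla^2g_i(x^*),\qquad
S:=\{d:\nabla g_i(x^*)^Td=0,\ i\in I(x^*)\}.
\]
We call $x^*$ a \emph{second order KKT point} if it satisfies the weak second order necessary condition
\begin{equation}\label{eq:soc}
d^THd\ge0\qquad\text{for all }d\in S,
\end{equation}
and a \emph{strict saddle} otherwise. \emph{Strict complementarity} means that $\lambda_i^*>0$ for all $i\in I(x^*)$. A KKT point is \emph{nondegenerate} if LICQ and strict complementarity hold and the form $H$ is nonsingular on $S$. It is classical that a nondegenerate KKT point is isolated among the KKT points, and that it is a strict local minimizer if \eqref{eq:soc} holds.

Section~\ref{sec:examples} illustrates the two obstructions. Section~\ref{sec:alg} describes the decomposition and the algorithm, and Section~\ref{sec:conv} proves the convergence theorem. Section~\ref{sec:relax} treats equality constraints by relaxation. Section~\ref{sec:sharp} tests the hypotheses on counterexamples.

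\section{Motivating examples}\label{sec:examples}

\subsection{A nearest point problem with three obstacles}\label{sec:discs}

In $\R^2$ let $c_1=(4,2)$, $c_2=(4,-2)$, $c_3=(0,0)$, and consider
\begin{equation}\label{eq:discs}
\min\ \tfrac12\norm{x+(\tfrac12,0)}^2\qquad\text{s.t.}\quad 1-\norm{x-c_i}^2\le0,\quad i=1,2,3,
\end{equation}
with $u_i=1$ and $v_i=\norm{x-c_i}^2$. At $(1,0)$ only the third constraint is active, $\lambda_3^*=3/4$ and $H=-\frac12\Id$. This point is therefore a nondegenerate strict saddle. The usual way to make a decomposition strongly convex is to add $\frac\rho2\norm{x}^2$ to both parts. We prove in Section~\ref{sec:sharp1} that, for every $\rho>0$, SCP then converges to this saddle from all points near $(5,0)$. The cause is that the first step maps an open set into a line.

\subsection{A saddle without strict complementarity}\label{sec:sphere}

In $\R^3$ consider
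\begin{equation}\label{eq:sphere}
\min\ \norm{x}^2+x_1x_2\qquad\text{s.t.}\quad 1-\norm{x}^2\le0,\quad -x\le0.
\end{equation}
LICQ holds at every feasible point. The KKT points are the global minimizers, which are the feasible unit vectors with $x_1x_2=0$, and the point $x^*=(1,1,0)/\sqrt2$. At $x^*$ the vector $d=(1,-1,0)$ lies in $S$ and $d^THd=-4$, while the active bound $x_3\ge0$ has multiplier zero. Thus the only KKT point to be avoided is a strict saddle without strict complementarity. Theorem~\ref{th:main} gives convergence to a global minimizer of \eqref{eq:sphere} from almost every strictly feasible point.

\section{The SCP algorithm and the choice of DC decomposition}\label{sec:alg}

Let $\psi:\R\to\R$ be the even function with $\psi(0)=0$ and
\[
\psi'(t)=\sqrt t\quad(0\le t\le\tfrac14),\qquad \psi'(t)=1-\tfrac12(t+\tfrac34)^{-2}\quad(t\ge\tfrac14).
\]
It is convex, semialgebraic and $C^1$, and it is $C^2$ away from $0$. Moreover $|\psi'|<1$, and $\psi(t)=\frac23|t|^{3/2}$ for $|t|\le\frac14$. Put $w_j:=\psi(g_j)+u_j+v_j$. This function is convex because
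\begin{equation}\label{eq:w}
\Br_{w_j}(x,y)=\Br_\psi(g_j(x),g_j(y))+[1+\psi'(g_j(y))]\Br_{u_j}(x,y)+[1-\psi'(g_j(y))]\Br_{v_j}(x,y)\ge0.
\end{equation}
For a weight $\alpha\ge0$ and $Q\in\cQ$ we use the DC decomposition $g=\hat u-\hat v$ given by
\begin{equation}\label{eq:decomp}
\hat u_i:=u_i+\alpha\sum_{j=1}^mw_j+\tfrac12x^TQ_ix,\qquad
\hat v_i:=v_i+\alpha\sum_{j=1}^mw_j+\tfrac12x^TQ_ix .
\end{equation}
The parameters $\alpha$ and $Q$ are fixed once and may be arbitrarily small. The functions $\hat u_i,\hat v_i$ are $C^1$ on $\R^n$, $C^2$ on $D^\circ$, and $\sigma$-convex, where $\sigma>0$ is the smallest eigenvalue of the matrices $Q_i$. The convex subproblem at a point $y$ is
\begin{equation}\label{sub}
\left\{\begin{array}{cl}
\displaystyle\min_{x\in\R^n} & f(x)\\
\text{s.t.} & G_i(x;y):=\hat u_i(x)-\hat v_i(y)-\nabla\hat v_i(y)^T(x-y)\le0,\quad i=1,\dots,m.
\end{array}\right.\tag{$\mathrm P(y)$}
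\end{equation}
Note that $G_i(x;y)=g_i(x)+\Br_{\hat v_i}(x,y)$. We write $d:=x-y$ and $a_i:=\nabla\hat u_i(x)-\nabla\hat v_i(y)$. The KKT system of \ref{sub} is
\begin{equation}\label{eq:kkt}
\nabla f(x)+\sum_{i=1}^m\lambda_ia_i=0,\qquad \lambda_i\ge0,\quad G_i(x;y)\le0,\quad\lambda_iG_i(x;y)=0 .
\end{equation}

The following is Algorithm 1 of \cite{TD} for the decomposition \eqref{eq:decomp}, with the tolerance test replaced by an exact one.

\begin{algorithm}\label{alg}\mbox{}\\
\textbf{Initialization:} Choose $x^0\in D^\circ$ and set $k:=0$.\\
\textbf{Iteration $k$:}
\begin{itemize}
\item[]\textit{Step 1}: If $\nabla f(x^k)=0$, stop.
\item[]\textit{Step 2}: Compute a solution $x^{k+1}$ of $\mathrm P(x^k)$ and a multiplier $\lambda^{k+1}$.
\item[]\textit{Step 3}: Replace $k$ by $k+1$ and return to Step 1.
\end{itemize}
\end{algorithm}

A feasible zero of $\nabla f$ minimizes $f$ on $\R^n$ and so solves \eqref{P} globally. We call the sequence $\{x^k\}$ a \emph{run}. The next lemma shows that runs are well defined. Its descent estimate is a form of \cite[Lemma 2]{TD}.

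\begin{lemma}\label{le:step}
Let $y\in D^\circ$. The feasible set of \ref{sub} is a compact convex subset of $D^\circ$ containing $y$, and its points satisfy
\begin{equation}\label{eq:ball}
g_i(y)+\nabla g_i(y)^Td+\tfrac\sigma2\norm{d}^2\le0,\qquad i=1,\dots,m.
\end{equation}
For every $x\in\R^n$,
\begin{equation}\label{eq:acute}
G_i(x;y)=0\quad\Longrightarrow\quad a_i^Td>\tfrac\sigma2\norm{d}^2 .
\end{equation}
Problem \ref{sub} is solvable, its solutions are characterized by \eqref{eq:kkt}, and they satisfy
\begin{equation}\label{eq:descent}
f(y)-f(x)\ge\tfrac\sigma2\norm{\lambda}_1\norm{d}^2 .
\end{equation}
If $\nabla f(x)\ne0$ at a solution $x$, then $\lambda\ne0$, $d\ne0$, and the solution is unique.
\end{lemma}

\begin{proof}
The function $G_i(\cdot;y)$ is $\sigma$-convex, with value $g_i(y)<0$ and gradient $\nabla g_i(y)$ at $y$. This gives \eqref{eq:ball}, compactness and Slater's condition, hence solvability and \eqref{eq:kkt}. Feasible points lie in $D^\circ$ since $G_i(x;y)\ge g_i(x)+\frac\sigma2\norm d^2$. If $G_i(x;y)=0$, then $0>G_i(y;y)\ge-a_i^Td+\frac\sigma2\norm d^2$, which is \eqref{eq:acute}. Convexity of $f$ gives $f(y)-f(x)\ge-\nabla f(x)^Td=\sum_i\lambda_ia_i^Td$, and \eqref{eq:descent} follows.

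If $\nabla f(x)\ne0$, then some $\lambda_i$ is positive, and $d\ne0$ by \eqref{eq:acute}. Every solution minimizes the strongly convex function $f+\sum_i\lambda_iG_i(\cdot;y)$, so there is only one.
\end{proof}

\section{Global convergence to second order KKT points}\label{sec:conv}

We begin with a first order fact.

\begin{lemma}\label{le:acc}
Suppose that an infinite run tends to $x^*$ along an index set $\cK$ and that $\nabla f(x^*)\ne0$. Then $x^{k+1}\to x^*$ along $\cK$, and $x^*$ is stationary. It is a KKT point if the multipliers are bounded. If LICQ holds at $x^*$, then $x^*$ is a KKT point and $\lambda^{k+1}\to\lambda^*\ne0$ along $\cK$.
\end{lemma}

\begin{proof}
The values $f(x^k)$ decrease to $f(x^*)$, and $\{x^{k+1}\}_{k\in\cK}$ is bounded by \eqref{eq:ball}. Let a subsequence of it tend to $x'$. Then $f(x')=f(x^*)>\inf f$, so $\nabla f(x')\ne0$. By \eqref{eq:kkt}, $\norm{\lambda^{k+1}}_1$ stays away from zero along this subsequence, and \eqref{eq:descent} gives $x'=x^*$.

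Consequently $a_i\to\nabla g_i(x^*)$ and $G_i(x^{k+1};x^k)\to g_i(x^*)$ along $\cK$. In particular $\lambda_i^{k+1}=0$ for $i\notin I(x^*)$ and large $k\in\cK$. All remaining claims follow by dividing the first equation of \eqref{eq:kkt} by $1+\norm{\lambda^{k+1}}_1$ and passing to limits.
\end{proof}

\subsection{Preimages of null sets}

Fix $\alpha\ge0$. We call a pair $(y,Q)\in D^\circ\times\cQ$ \emph{terminal} if a zero of $\nabla f$ is feasible for \ref{sub}. A run that reaches such a point $y$ stops after at most one more step. By \eqref{eq:ball}, the terminal pairs form a relatively closed set.

For any other pair, \ref{sub} has a unique solution $x$, and $I:=\{i:G_i(x;y)=0\}$ is nonempty. We call the pair \emph{regular} if the matrix $A:=[a_i]_{i\in I}$ has full column rank and $\lambda_i>0$ for all $i\in I$. In that case $(x,\lambda_I)$ solves
\begin{equation}\label{eq:sys}
\nabla f(x)+\sum_{i\in I}\lambda_ia_i=0,\qquad G_i(x;y)=0\quad(i\in I).
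\end{equation}
The Jacobian of \eqref{eq:sys} with respect to $(x,\lambda_I)$ is
\begin{equation}\label{eq:jac}
\begin{pmatrix}M&A\\A^T&0\end{pmatrix},\qquad M:=\nabla^2f(x)+\sum_{i\in I}\lambda_i\nabla^2\hat u_i(x)\succ0,
\end{equation}
which is nonsingular. By the implicit function theorem the regular pairs form an open set, on which $I$ is locally constant and $(x,\lambda)$ is a $C^1$ function of $(y,Q)$.

\begin{lemma}\label{le:regular}
For every $y\in D^\circ$ and almost every $Q\in\cQ$, the pair $(y,Q)$ is terminal or regular.
\end{lemma}

\begin{proof}
For index sets $\emptyset\ne P\subseteq I$ consider the $C^1$ map
\[
F(x,\lambda_P,Q):=\Big(\nabla f(x)+\sum_{i\in P}\lambda_ia_i,\ (G_i(x;y))_{i\in I}\Big)
\]
on $D^\circ\times(0,\infty)^P\times\cQ$, and put $\lambda_i=0$ for $i\notin P$. We claim that its derivative is onto at every zero. Let $(\xi,\nu)$ be orthogonal to the range. Varying $\lambda_i$ gives $\xi^Ta_i=0$ for $i\in P$. Varying $Q_i$ in a symmetric direction $E$ gives
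\[
(\lambda_i\xi+\tfrac12\nu_id)^TEd=0,\qquad i\in I.
\]
By \eqref{eq:acute} we have $d\ne0$, so $Ed$ is an arbitrary vector and $\lambda_i\xi+\frac12\nu_id=0$. For one $i\in P$ take the scalar product with $a_i$. Since $a_i^Td>0$, we get $\nu_i=0$ and then $\xi=0$. Hence $\nu=0$, and the claim is proved.

Thus $F^{-1}(0)$ is a $C^1$ manifold of dimension $\dim\cQ+|P|-|I|$. If $P\ne I$, its projection to $\cQ$ is null. If $P=I$, the critical values of the projection form a null set. Over any other $Q$ the matrix \eqref{eq:jac} is nonsingular, so $A$ has full column rank. Remove these finitely many null sets. For a remaining nonterminal pair, take for $I$ the active set and for $P$ the support of a multiplier. It follows that the pair is regular.
\end{proof}

Regularity does not make the map $y\mapsto x$ locally invertible, as problem \eqref{eq:discs} will show. For a regular pair define
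\[
V:=\sum_{i\in I}\lambda_i\nabla^2\hat v_i(y),\qquad b_i:=\nabla^2\hat v_i(y)d,\qquad B:=[b_i]_{i\in I},\qquad
\Delta(y,Q):=\det(B^TV^{-1}A).
\]
The function $\Delta$ is continuous, $V\succ0$, and $B\lambda_I=Vd$.

\begin{lemma}\label{le:det}
At a regular pair with $\Delta\ne0$, the Jacobian $\partial x/\partial y$ is nonsingular. If $|I|=1$, then $\Delta>0$. For every $y\in D^\circ$, the set of $Q$ such that $(y,Q)$ is regular and $\Delta(y,Q)=0$ is null.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:sys} in a direction $\dot y$ gives
\[
M\dot x+A\dot\lambda=V\dot y,\qquad A^T\dot x=B^T\dot y .
\]
If $\dot x=0$, then $\dot y=V^{-1}A\dot\lambda$ and $B^TV^{-1}A\dot\lambda=0$. So $\Delta\ne0$ forces $\dot y=0$. If $I=\{i\}$, then $\Delta=d^Ta_i/\lambda_i>0$ by \eqref{eq:acute}.

For the last claim fix $y$. It suffices to work near a point $\bar Q$ for which $(y,\bar Q)$ is regular and, after renumbering, $I=\{1,\dots,\ell\}$ with $2\le\ell\le n$. We fill a neighbourhood of $\bar Q$ with line segments along which $(x,\lambda)$ is constant and $\Delta$ is a nonzero polynomial.

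Take $\ell-1$ independent vectors orthogonal to $d(\bar Q)$, and let $e_1,\dots,e_{\ell-1}$ be their orthogonal projections onto $d(Q)^\perp$. For $Q$ near $\bar Q$ these are independent and $C^1$ in $Q$. Put
\[
e_\ell:=-\frac1{\lambda_\ell}\sum_{i<\ell}\lambda_ie_i,\qquad
E_i:=\frac{e_id^T+de_i^T}{\norm d^2}\quad(i\in I),\qquad E_i:=0\quad(i\notin I).
\]
Then $E_id=e_i$ and $d^TE_id=0$ for $i\in I$, and $\sum_i\lambda_iE_i=0$. Write $E(Q)=(E_1,\dots,E_m)$. When $Q$ is replaced by $Q+tE(Q)$ with $t$ small, the same $(x,\lambda)$ still satisfies \eqref{eq:kkt}. The matrix $V$ is unchanged, while $a_i$ and $b_i$ become $a_i+te_i$ and $b_i+te_i$. In particular $A\lambda_I$ and $B\lambda_I=Vd$ are unchanged.

In both perturbed matrices, replace the last column by the combination of all columns with weights $\lambda_i$. This multiplies the determinant by $\lambda_\ell^2$, so
\[
\lambda_\ell^2\,\Delta(y,Q+tE(Q))=\det\begin{pmatrix}
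\big[(b_i+te_i)^TV^{-1}(a_j+te_j)\big]_{i,j<\ell}&\big[(b_i+te_i)^TV^{-1}A\lambda_I\big]_{i<\ell}\\[4pt]
\big[d^Ta_j\big]_{j<\ell}&d^TA\lambda_I
\end{pmatrix}.
\]
The right side is a polynomial in $t$. The coefficient of $t^{2\ell-2}$ is
\[
\det\big[e_i^TV^{-1}e_j\big]_{i,j<\ell}\ \sum_{i\in I}\lambda_ia_i^Td ,
\]
which is positive by \eqref{eq:acute}. Hence $\Delta$ has finitely many zeros on each segment.

Let $\Pi$ be the hyperplane through $\bar Q$ orthogonal to $E(\bar Q)\ne0$. The map $(Q,t)\mapsto Q+tE(Q)$ is a $C^1$ diffeomorphism from a neighbourhood of $(\bar Q,0)$ in $\Pi\times\R$ onto a neighbourhood of $\bar Q$. Fubini's theorem in these coordinates shows that the zero set of $\Delta(y,\cdot)$ is null near $\bar Q$.
\end{proof}

Let $\cQ_\alpha$ be the set of $Q\in\cQ$ such that, for almost every $y\in D^\circ$, the pair $(y,Q)$ is either terminal, or regular with $\Delta\ne0$.

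\begin{proposition}\label{pr:null}
The set $\cQ\setminus\cQ_\alpha$ is null, and it is empty if $m=1$. If $Q\in\cQ_\alpha$ and $\cN\subset\R^n$ is null, then the starting points of the infinite runs that meet $\cN$ form a null set.
\end{proposition}

\begin{proof}
The pairs that are neither terminal nor regular with $\Delta\ne0$ form a Borel set. By Lemmas~\ref{le:regular} and~\ref{le:det}, its section at every $y$ is null. Fubini's theorem gives the first claim. If $m=1$, every nonterminal pair has $\lambda_1>0$ and $a_1\ne0$, so it is regular and $\Delta>0$.

Let $Q\in\cQ_\alpha$, and let $Y$ be the open set of $y$ for which $(y,Q)$ is regular and $\Delta\ne0$. The solution map $T:Y\to D^\circ$ is a local diffeomorphism, so preimages of null sets under $T$ are null. Enlarge $\cN$ by the null set of nonterminal points of $D^\circ\setminus Y$. An infinite run contains no terminal point. If $x^k$ is its first point in $\cN$, then $x^0,\dots,x^{k-1}\in Y$. Hence $x^0$ lies in the null set $\bigcup_{k\ge0}T^{-k}(\cN)$.
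\end{proof}

\subsection{The iteration near a KKT point}

Fix $\alpha\ge0$, any $Q\in\cQ$, and a KKT point $x^*$ with LICQ and $\nabla f(x^*)\ne0$. Then $\lambda^*\ne0$. In this subsection $I:=I(x^*)$ and $N:=[\nabla g_i(x^*)]_{i\in I}$. The functions
\[
h_i:=\hat v_i-\alpha\sum_{j\in I}\psi(g_j)
\]
are $C^2$ near $x^*$, and both $h_i$ and $g_i+h_i$ are $\sigma$-convex. Therefore the matrices $V_*:=\sum_i\lambda_i^*\nabla^2h_i(x^*)$ and $M_*:=H+V_*$ are positive definite. Let the columns of $Z$ be a basis of $S$ with $Z^TM_*Z=\Id$, and put
\begin{equation}\label{eq:J}
J:=Z^TV_*Z=\Id-Z^THZ,\qquad \kappa:=\alpha\norm{\lambda^*}_1 .
\end{equation}
The matrix $J$ is symmetric positive definite. It has an eigenvalue larger than $1$ exactly when $x^*$ is a strict saddle.

To a feasible point $x$ near $x^*$ we assign the coordinates
\[
z=(s,p),\qquad s:=Z^TM_*(x-x^*),\qquad p_j:=\sqrt{-g_j(x)}\quad(j\in I),
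\]
with the norm $\norm z:=\norm s+\norm p_\infty$. If $S=\{0\}$, the variable $s$ is absent. By LICQ, $x\mapsto(s,-g_I(x))$ is a $C^2$ diffeomorphism near $x^*$. Let $X(s,p)$ be the value of its inverse at $(s,(p_j^2)_{j\in I})$. Then $x=X(z)$, the map $X$ is $C^2$ in a full neighbourhood of $0$, and
\begin{equation}\label{eq:X}
\partial_sX(0)=Z,\qquad \partial_pX(z)=O(\norm z).
\end{equation}
An \emph{$r$-step} is a solution $(y,x,\lambda)$ of \eqref{eq:kkt} with $y=X(z)$, $x=X(z^+)$, $p,p^+\ge0$ and $\norm z,\norm{z^+}<r$. The triple $(x^*,x^*,\lambda^*)$ is one. When two $r$-steps are compared, $\delta$ denotes the difference of corresponding quantities.

The next lemma is where $\alpha>0$ is used. Whichever constraints are active in the subproblem, $p$ has no first order influence on $s^+$.

\begin{lemma}\label{le:normal}
Suppose that $\alpha>0$ or that strict complementarity holds. Let $\gamma=0$ if strict complementarity holds and $\gamma=1$ otherwise. There is $C_0>0$ such that, for every $\eta>0$ and all sufficiently small $r$, any two $r$-steps satisfy $\norm{\delta\lambda}\le C_0\norm{\delta z}$ and
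\begin{equation}\label{eq:normal}
\norm{\delta s^+-J\delta s}\le\eta\norm{\delta z},\qquad
\norm{\delta p^+}_\infty\le\gamma\norm{\delta p}_\infty+C_0\norm{\delta s}+\eta\norm{\delta z}.
\end{equation}
\end{lemma}

\begin{proof}
Below, $C$ denotes constants independent of $r$, the terms $o(1)$ tend to zero uniformly as $r\to0$, and $\Theta:=\norm{\delta z}+\norm{\delta z^+}$. For an $r$-step we have $G_i(x;y)=g_i(x^*)+o(1)$ and $a_i=\nabla g_i(x^*)+o(1)$. So $\lambda_i=0$ for $i\notin I$ when $r$ is small, and $\lambda=\lambda^*+o(1)$ by LICQ.

\emph{Stationarity.} Since $\psi'(g_j(y))=-p_j$ and $\psi'(g_j(x))=-p_j^+$, the first equation of \eqref{eq:kkt} reads
\[
\nabla f(x)+\sum_{i\in I}\lambda_i\Big[\nabla g_i(x)+\nabla h_i(x)-\nabla h_i(y)-\alpha\sum_{j\in I}\big(p_j^+\nabla g_j(x)-p_j\nabla g_j(y)\big)\Big]=0 .
\]
With $x=X(z^+)$ and $y=X(z)$, the left side is a $C^1$ function of $(z,z^+,\lambda_I)$ near $(0,0,\lambda_I^*)$. By \eqref{eq:X}, its differential there is
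\[
M_*Z\dot s^+-V_*Z\dot s+N\big[\dot\lambda_I-\kappa(\dot p^+-\dot p)\big].
\]
The square matrix $[M_*Z,\ N]$ is nonsingular, because $Z^TM_*Z=\Id$, $Z^TN=0$ and $N$ has full column rank. By the implicit function theorem, $(s^+,\lambda_I)$ is a $C^1$ function of $(s,p,p^+)$, and
\begin{equation}\label{eq:lin}
\delta s^+=J\delta s+o(1)\Theta,\qquad
\delta\lambda_I=L\delta s+\kappa(\delta p^+-\delta p)+o(1)\Theta,
\end{equation}
where $L$ is determined by $NL=V_*Z-M_*ZJ$.

\emph{The linearization error.} Put $\beta_i:=\Br_{\hat v_i}(x,y)^{1/2}$. A direct calculation gives $\Br_\psi(-a^2,-b^2)=\frac13(a-b)^2(2a+b)=:c(a,b)$ for $0\le a,b\le\frac12$. Hence
\[
\beta_i^2=R_i+\alpha\sum_{j\in I}c(p_j^+,p_j),\qquad
R_i:=\Br_{h_i}(x,y)-\alpha\sum_{j\in I}p_j\Br_{g_j}(x,y).
\]
This is a $C^1$ function of $(z,z^+)$, and \eqref{eq:w} shows that $R_i\ge\frac\sigma2\norm d^2$. Thus $\norm d\le C\beta_i$ and $\alpha c(p_j^+,p_j)\le\beta_i^2$.

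Regarded as a function of $(x,y,p)$, the term $R_i$ has derivatives $O(\norm d)$ in $x$ and $y$, and $O(\norm d^2)$ in $p$. The partial derivatives of $c$ are $2a(a-b)$ and $b^2-a^2$. Both are bounded in absolute value by
\[
2|a-b|(a+b)\le2\sqrt{3(a+b)\,c(a,b)} .
\]
Using \eqref{eq:X} and $\norm d\le Cr$, we obtain
\[
\norm{\partial_{(s,s^+)}(\beta_i^2)}\le C\beta_i,\qquad \norm{\partial_{(p,p^+)}(\beta_i^2)}\le C\sqrt r\,\beta_i .
\]
These bounds hold on the whole convex set $\{p,p^+\ge0,\ \norm z,\norm{z^+}<r\}$. Apply the mean value theorem to $(\beta_i^2+\tau)^{1/2}$ and let $\tau\downarrow0$. This gives
\begin{equation}\label{eq:beta}
|\delta\beta_i|\le C(\norm{\delta s}+\norm{\delta s^+})+o(1)\Theta\le C\norm{\delta s}+o(1)\Theta,
\end{equation}
where the second inequality uses \eqref{eq:lin}.

\emph{Complementarity.} For $i\in I$ we have $G_i(x;y)=\beta_i^2-(p_i^+)^2$. So $\lambda_i$ and $p_i^+-\beta_i$ are nonnegative, and one of them is zero. Under strict complementarity $\lambda_i>0$, and therefore $p_i^+=\beta_i$. If $\alpha>0$, then $\kappa>0$ and
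\begin{equation}\label{eq:max}
p_i^+=\max\{p_i^+-\lambda_i/\kappa,\ \beta_i\}.
\end{equation}
By \eqref{eq:lin}, the term $\delta p_i^+$ cancels in the difference of the first entries:
\[
\delta(p_i^+-\lambda_i/\kappa)=\delta p_i-(L\delta s)_i/\kappa+o(1)\Theta .
\]
Two maxima differ by at most the largest difference of their entries. In both cases we conclude that
\[
\norm{\delta p^+}_\infty\le\gamma\norm{\delta p}_\infty+C\norm{\delta s}+o(1)\Theta .
\]
Together with \eqref{eq:lin}, this yields $\norm{\delta z^+}\le C\norm{\delta z}+o(1)\Theta$. Hence $\Theta\le C\norm{\delta z}$ for small $r$, and all three estimates follow.
\end{proof}

We now apply the invariant cone argument of stable manifold theory \cite{HPS}. It needs only \eqref{eq:normal}, and no differentiability of the iteration.

\begin{lemma}\label{le:trap}
Let $x^*$ be a strict saddle, and suppose that $\alpha>0$ or that strict complementarity holds. Then $x^*$ has an open neighbourhood $U$ such that the starting points of the infinite runs contained in $U$ form a null set.
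\end{lemma}

\begin{proof}
Since $f$ is convex, a strict saddle has $\lambda^*\ne0$. By LICQ, $\nabla f(x^*)\ne0$, so Lemma~\ref{le:normal} applies. Split $s=(s_u,s_c)$ orthogonally according to the eigenvalues of $J$ in $(1,\infty)$ and in $(0,1]$. Let $\mu>1$ be the smallest eigenvalue of the first kind. Choose $\theta\in(1,\mu)$, then $K$ with $(\theta-1)K>2C_0$, and then $\eta>0$ with
\[
\eta(2+K)\le\min\{\mu-\theta,\ \theta-1,\ (\theta-1)K-2C_0\}.
\]
Take $r$ from Lemma~\ref{le:normal}, and choose $U$ so that its feasible points have $\norm z<r$.

Consider two infinite runs in $U$. Suppose that at some index $a:=\norm{\delta s_u}>0$, $\norm{\delta s_c}\le a$ and $\norm{\delta p}_\infty\le Ka$. Then $\norm{\delta z}\le(2+K)a$, and \eqref{eq:normal} gives
\[
\norm{\delta s_u^+}\ge\theta a,\qquad\norm{\delta s_c^+}\le\theta a,\qquad\norm{\delta p^+}_\infty\le K\theta a .
\]
The supposition therefore holds again at the next index, and $\norm{\delta s_u}$ grows without bound. This is impossible in $U$. Hence the two starting points satisfy
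\[
\norm{\delta s_u}\le\max\{\norm{\delta s_c},\ \norm{\delta p}_\infty/K\}.
\]
So the coordinates of all such starting points lie on the graph of a Lipschitz function of $(s_c,p)$. This graph is null in $\R^n$, and so is its image under the Lipschitz map $X$.
\end{proof}

\subsection{The convergence theorem}

\begin{theorem}\label{th:main}
Let $\alpha\ge0$. For almost every $Q\in\cQ$, and for every $Q\in\cQ$ if $m=1$, the following holds for almost every $x^0\in D^\circ$. Either Algorithm~\ref{alg} stops at a global solution of \eqref{P}, or the run is infinite and each of its accumulation points $x^*$ is stationary. If $\nabla f(x^*)=0$, then $x^*$ is a global solution. If $\nabla f(x^*)\ne0$ and LICQ holds at $x^*$, then $x^*$ is a KKT point, and:
\begin{itemize}
\item[(i)] If $x^*$ is isolated among the KKT points, or if $f,u,v$ are semialgebraic, then the whole sequence $\{(x^k,\lambda^k)\}$ converges to $(x^*,\lambda^*)$.
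\item[(ii)] If $x^k\to x^*$ and $\alpha>0$, then $x^*$ is a second order KKT point, whether or not strict complementarity holds. For $\alpha=0$ the same conclusion holds under strict complementarity.
\item[(iii)] If $x^*$ is nondegenerate, then it is a strict local minimizer, and $\{(x^k,\lambda^k)\}$ converges to $(x^*,\lambda^*)$ R-linearly.
\end{itemize}
The assertions up to and including (i) hold for all $Q\in\cQ$ and $x^0\in D^\circ$.
\end{theorem}

\begin{proof}
The assertions before (i) follow from Lemmas~\ref{le:step} and~\ref{le:acc}. By Lemma~\ref{le:acc}, $x^k\to x^*$ implies $\lambda^k\to\lambda^*$.

(i) Let $x^*$ be isolated. Take a closed ball $U$ around $x^*$ that contains no other KKT point and at whose feasible points LICQ holds and $\nabla f\ne0$. By Lemma~\ref{le:acc}, $x^*$ is the only accumulation point in $U$. If there were infinitely many $k$ with $x^k\in U$ and $x^{k+1}\notin U$, then $x^k\to x^*$ along these indices, contrary to Lemma~\ref{le:acc}. So the run eventually stays in $U$, and $x^k\to x^*$.

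For semialgebraic data we use the argument of \cite{ABS,BP}, with conjugate functions as in \cite{BB}. The conjugates $\hat v_i^*$ are finite, $C^1$ and semialgebraic. For $\omega=(x,\xi_1,\dots,\xi_m)$ put $\phi_i(\omega):=\hat u_i(x)-\xi_i^Tx+\hat v_i^*(\xi_i)$. Let $\Psi(\omega):=f(x)$ if all $\phi_i(\omega)\le0$, and $\Psi(\omega):=+\infty$ otherwise. Write $d^k:=x^{k+1}-x^k$. At $\omega^k:=(x^k,\nabla\hat v_1(x^{k-1}),\dots,\nabla\hat v_m(x^{k-1}))$ we have $\Psi(\omega^k)=f(x^k)$, and the $C^1$ minorant $f+\sum_i\lambda_i^k\phi_i$ touches $\Psi$. Its gradient $(0,-\lambda_1^kd^{k-1},\dots,-\lambda_m^kd^{k-1})$ is thus a Fr\'echet subgradient of $\Psi$ at $\omega^k$.

The function $\Psi$ is lower semicontinuous and semialgebraic, so it has the Kurdyka--\L ojasiewicz property at $\omega^*:=(x^*,\nabla\hat v_1(x^*),\dots,\nabla\hat v_m(x^*))$ \cite{BDLS,ABS}. That is, there is a continuous concave $\varphi$ with $\varphi(0)=0$ and $\varphi'>0$ such that $\varphi'(\Psi(\omega)-\Psi(\omega^*))\norm\chi\ge1$ for all subgradients $\chi$ at points $\omega$ near $\omega^*$ where $\Psi(\omega)-\Psi(\omega^*)$ is small and positive.

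By Lemma~\ref{le:acc}, $\norm{\lambda^{k+1}}_1$ lies between two positive constants whenever $k$ is large and $x^k$ is in a sufficiently small ball $U$ around $x^*$. Put $\varphi_k:=\varphi(f(x^k)-f(x^*))$, and note that $f(x^k)$ is strictly decreasing. For large $k$ with $x^{k-1},x^k\in U$, concavity and \eqref{eq:descent} give $\norm{d^k}^2\le C\norm{d^{k-1}}(\varphi_k-\varphi_{k+1})$. Hence
\[
2\norm{d^k}\le\norm{d^{k-1}}+C(\varphi_k-\varphi_{k+1}).
\]
Summation gives $\sum_{j=k_1}^k\norm{d^j}\le\norm{d^{k_1-1}}+C\varphi_{k_1}$ as long as $x^{k_1-1},\dots,x^k\in U$. By Lemma~\ref{le:acc}, we can choose $k_1$ large with $x^{k_1-1}$ and $x^{k_1}$ arbitrarily close to $x^*$. Then the run never leaves $U$ and has finite length, so $x^k\to x^*$.

(ii) Let $Q\in\cQ_\alpha$. Let $\Sigma$ be the set of all strict saddles if $\alpha>0$, and of the strictly complementary ones if $\alpha=0$. Countably many of the neighbourhoods from Lemma~\ref{le:trap} cover $\Sigma$. Let $\cN$ be the union of the corresponding null sets. A run that converges to a point of $\Sigma$ eventually stays in one of these neighbourhoods, and so it meets $\cN$. By Proposition~\ref{pr:null}, this happens only for a null set of starting points.

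(iii) A nondegenerate KKT point is isolated and strictly complementary. By (i) and (ii), $x^k\to x^*$ and $Z^THZ\succ0$. So $x^*$ is a strict local minimizer, and $\norm J<1$ by \eqref{eq:J}. Choose $\theta\in(\norm J,1)$, and put $K:=2C_0/\theta$ and $|z|:=\max\{\norm s,\norm p_\infty/K\}$. Compare the steps of the run with $(x^*,x^*,\lambda^*)$ in Lemma~\ref{le:normal}, with $\gamma=0$ and $\eta$ small. For large $k$ we get $|z^{k+1}|\le\theta|z^k|$ and $\norm{\lambda^{k+1}-\lambda^*}\le C_0\norm{z^k}$. Since $X$ is Lipschitz, the convergence is R-linear.
\end{proof}

\begin{remark}
Suppose that $\alpha>0$, the data are semialgebraic, the sublevel sets of $f$ in $D$ are bounded, and LICQ and $\nabla f\ne0$ hold on $D$. Draw $Q$ and $x^0$ once, independently, from distributions with densities on $\cQ$ and $D^\circ$. Then, with probability one, the primal-dual sequence converges to a second order KKT point and its multiplier. For \eqref{eq:sphere}, this point is a global minimizer.
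\end{remark}

For typical problems, the boundedness assumption of \cite{TD} is all that is needed to reach a local minimizer.

\begin{corollary}
For almost every $(c,b)\in\R^n\times\R^m$, the problem with data $(f-c^Tx,\,u-b,\,v)$ has the following property. For every $\alpha\ge0$, almost every $Q$ and almost every strictly feasible $x^0$, an infinite run with $\{(x^k,\lambda^k)\}$ bounded converges R-linearly to a strict local minimizer.
\end{corollary}

\begin{proof}
As in \cite{SR}, consider for each index set $I$ the $C^1$ map
\[
(x,\lambda_I)\mapsto\Big(\nabla f(x)+\sum_{i\in I}\lambda_i\nabla g_i(x),\ g_I(x)\Big).
\]
Its critical values and the images of the hyperplanes $\{\lambda_i=0\}$ are null. If $(c,b_I)$ avoids these sets for all $I$, then every KKT point of the perturbed problem is nondegenerate.

Let $x^*$ be an accumulation point of the run. If $\nabla f(x^*)=c$, then $x^*$ is a KKT point with zero multiplier, so it is strictly feasible. It is then feasible for $\mathrm P(x^k)$ when $x^k$ is close to $x^*$, and the run would stop. Hence $\nabla f(x^*)\ne c$. By Lemma~\ref{le:acc}, $x^*$ is a KKT point, and Theorem~\ref{th:main}(iii) applies.
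\end{proof}

\section{A relaxed problem with equality constraints}\label{sec:relax}

Suppose that \eqref{P} has additional constraints $e(x)=0$, each $e_j$ being a difference of two functions in $\Gamma^2(\R^n)$, or that no strictly feasible point is known. Following the $L_1$ relaxation in \cite[Section 5]{TD}, fix $\mu>0$ and consider
\begin{equation}\label{eq:relax}
\min_{x,\zeta,\tau}\ f(x)+\mu\sum_i\zeta_i+\mu\sum_j\tau_j\qquad\text{s.t.}\quad g(x)-\zeta\le0,\quad-\zeta\le0,\quad\pm e(x)-\tau\le0 .
\end{equation}
This problem has the form \eqref{P}, and every $x$ is strictly feasible with sufficiently large slacks. Unlike \cite{TD}, we apply the decomposition \eqref{eq:decomp} to all its constraints, including $-\zeta\le0$.

\begin{corollary}
Apply Algorithm~\ref{alg} to \eqref{eq:relax} with $\alpha>0$. For almost every $Q$ and almost every strictly feasible starting point the following holds. Suppose that the run converges to $(x^*,0,0)$, and that the vectors $\nabla e_j(x^*)$ and $\nabla g_i(x^*)$, $i\in I(x^*)$, are independent. Then $x^*$ is a KKT point of the original problem, and the Hessian of its Lagrangian is positive semidefinite on the orthogonal complement of these vectors.
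\end{corollary}

\begin{proof}
The active gradients of \eqref{eq:relax} are obtained by an invertible linear recombination from the listed vectors and the coordinate vectors of $\zeta$ and $\tau$. So LICQ holds, and $S$ consists of the vectors $(d,0,0)$ with $d$ in the stated complement. Apply Theorem~\ref{th:main}(ii), and take as multiplier of $e_j$ the difference of the multipliers of $\pm e_j-\tau_j\le0$.
\end{proof}

\section{Counterexamples}\label{sec:sharp}

\subsection{Example 1: exceptional decompositions exist}\label{sec:sharp1}

Consider \eqref{eq:discs} with any $\alpha\ge0$ and $Q_1=Q_2=Q_3=\rho\,\Id$, $\rho>0$. Here $\nabla f\ne0$ on $D$, and
\[
G_i(x;y)=g_i(y)+\nabla g_i(y)^Td+W(x,y),\qquad G_1(x;y)-G_2(x;y)=8x_2,
\]
where $W\ge0$ does not depend on $i$. The reflection $x_2\mapsto-x_2$ exchanges the first two constraints and preserves everything else. By uniqueness, the solution of \ref{sub} lies on the axis $x_2=0$ whenever $y$ does.

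For $y=(5,0)$ write the solution as $(5-t,0)$. Then $G_1=-4+2t+W\le0$ gives $t\le2$, so $G_3=G_1-20+8t<0$. The vectors $a_1,a_2$ are mirror images with second components $\pm4$. By \eqref{eq:kkt}, $\lambda_1=\lambda_2>0$ and their common first component is nonzero. So the pair $(y,Q)$ is regular. For all $x^0$ near $(5,0)$ both constraints therefore remain active, and $x^1$ lies on the half-line $\{x_1>1,\ x_2=0\}$.

The segment between consecutive iterates lies in $D^\circ$, so the run stays on this half-line. It moves to the left, and its limit is stationary by Lemma~\ref{le:acc}. The half-line contains no stationary point. Hence the limit is the strict saddle $(1,0)$.

\subsection{Example 2: MFCQ cannot replace LICQ}

This example is modelled on \cite[Section 1.1]{DD}. In $\R^3$ let $f=x_3$, and take two constraints with
\[
u_\pm=x_1^2\pm x_1x_2+x_2^2-x_3,\qquad v_\pm=\tfrac12x_1^2+\tfrac32x_2^2 .
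\]
The origin is a KKT point with MFCQ and has the positive multiplier $(\frac12,\frac12)$. For every multiplier, $d=(0,1,0)\in S$ gives $d^THd=-1$. We show that the origin attracts an open set for all sufficiently small $\alpha\ge0$ and $Q\in\cQ$.

Let $\mathcal C:=\{(r,r\theta,r^2\tau):0<r\le1,\ |\theta|\le\frac16,\ |\tau|\le2\}$. The set $\mathcal C\cap D^\circ$ has interior points. For $y$ in this set substitute $x=(r\xi_1,r\xi_2,r^2\xi_3)$ and divide by $r^2$. Then \ref{sub} minimizes $\xi_3$ subject to $\phi_\pm(\xi_1,\xi_2)+W_\pm(\xi)\le\xi_3$, where
\[
\phi_\pm:=\xi_1^2\pm\xi_1\xi_2+\xi_2^2-\xi_1-3\theta\xi_2+\tfrac12+\tfrac32\theta^2
\]
and $W_\pm\ge0$. By \eqref{eq:w} and $\Br_\psi(a,b)\le2|a-b|$, we have $W_\pm=O(\alpha+\norm Q)$ for bounded $\xi$, uniformly in $y$.

The function $\max\{\phi_+,\phi_-\}$ is $1$-convex, with minimizer $(\frac12,0)$ and minimum $\phi^*=\frac14+\frac32\theta^2$. For small $\alpha$ and $Q$ the point $(\frac12,0,\phi^*+\frac1{800})$ is feasible. So the solution satisfies $\phi^*\le\xi_3\le\phi^*+\frac1{800}$ and $\norm{(\xi_1-\frac12,\xi_2)}\le\frac1{20}$. It follows that $|\xi_2/\xi_1|\le\frac19$ and $0<\xi_3/\xi_1^2<2$. The next iterate thus lies in $\mathcal C\cap D^\circ$, with $r$ replaced by $r\xi_1\le0.55r$, and the run converges to the origin.

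\subsection{Example 3: the critical cone cannot replace $S$}

The phenomenon found in \cite{NLR} occurs here for every $\alpha>0$ and $Q\in\cQ$. In $\R^3$ let $f=x_3$, $g_1=x_1^4+x_1x_2-x_3$ and $g_2=-x_2$, with any decomposition in $\Gamma^2(\R^3)$. LICQ holds everywhere, and the only KKT point is the origin, with $\lambda^*=(1,0)$. Its critical cone $\{d:d_2\ge0,\ d_3=0\}$ contains $d=(-1,1,0)$, for which $d^THd=-2$.

Take $Z=(\zeta,0,0)^T$ with $\zeta>0$. Then $J=1$ and $NL=-HZ$, so $L=(0,\zeta)^T$. As $y\to0$ in $D^\circ$, the solution of \ref{sub} tends to $0$, by \eqref{eq:ball} for $i=1$ and the descent inequality $d_3\le0$. Comparison with the step $(0,0,\lambda^*)$ in \eqref{eq:lin}--\eqref{eq:max} gives
\[
s^+=s+o(\norm z),\qquad p_1^+=\beta_1,\qquad p_2^+=\max\{p_2-\zeta s/\kappa+o(\norm z),\ \beta_2\},
\]
with $\beta_i\le C|s|+o(\norm z)$. Fix $K>C$. Every sufficiently small $z$ in the cone $\{s>0,\ 0<p_j\le Ks\}$ is then mapped into this cone.

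For small $z$ in the cone we have $x_1=\zeta s+o(s)>0$ and $x_1^4\le x_3=f(x)$. Hence $\norm z\le C'f(x)^{1/4}$. Since $f$ decreases, induction shows that a run started in the cone close enough to $0$ stays in the cone and close to $0$. By Lemma~\ref{le:acc} it converges to the origin. These starting points contain an open set.

\section{Conclusion}

For $C^2$ data, the first order theorem of Tran Dinh and Diehl can be raised to a second order theorem for the same full-step algorithm. Generic quadratic terms in the DC decomposition make preimages of null sets null. The additional terms $w_j$ then rule out convergence to strict saddles from almost every starting point, without strict complementarity, and they preserve linear convergence at nondegenerate minimizers. We have not settled whether strict complementarity can be dropped when $\alpha=0$, nor whether a general convex set $\Omega$ can be kept unchanged in the subproblems.

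\end{document}
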